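# Which Networks Have No Bad Minima? A Geometric Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network avoids bad local minima for one of two reasons: its functional space is a vector space, or it is a determinantal variety and the loss is quadratic. We prove a converse that ranges over all architectures. For scalar outputs, a closed set of functions has no bad minima for the quadratic loss on every dataset if and only if it is convex. For networks with several outputs and a linear last layer, we list all closed functional spaces with this property. With three or more outputs, they are exactly the spaces of linear networks with one bottleneck and a skip connection acting on fixed features, and products of these over disjoint sets of inputs. With two outputs there is exactly one further family, cut out by alternating bilinear forms. Every other functional space has a bad valley on some dataset, however it is parameterized, for both the quadratic loss and the cross-entropy. We assume no smoothness or algebraicity.

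## 1 Introduction

The absence of bad local minima in linear networks is one of the basic positive results on non-convex training. Trager, Kohn & Bruna (2020) explained it by separating the set of functions that a network represents from the weights that represent them. They showed that bad minima of a linear network with a convex loss can only come from its functional space. This space is either a vector space (the "filling" case) or a variety of matrices of bounded rank. The second is not convex, yet the quadratic loss has no bad minima on it, whatever the data.

Their explanation raises a question. How special are determinantal varieties? Other activations, attention, or architectures not yet invented might produce other non-convex functional spaces that are equally well behaved. We would then have a mechanism for benign optimization in nonlinear networks.

We answer this question by classifying all such spaces. The only structural assumption is that the last layer is linear or affine; the rest of the network is arbitrary. Up to closure, splitting the inputs into independent groups, and one exception with two outputs, the functional space must consist of the maps
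$$x\longmapsto W_2W_1\,p(x)+W_0\,q(x). \tag{1}$$
Here $p,q$ are *fixed* feature maps and $W_0,W_1,W_2$ are arbitrary matrices of given sizes. So a guarantee that holds for all data essentially forces the model to be a linear network on fixed features.

**Related Work.** The positive results for linear networks are due to Baldi & Hornik (1989), Kawaguchi (2016) and Laurent & von Brecht (2017), among others. In statistics, model (1) goes back to Anderson (1951). Bad minima or valleys have been constructed for many particular families (Yun et al., 2018; Venturi et al., 2018; Kohn et al., 2021; Christof & Kowalczyk, 2022).

Two general results are closest to ours. Kileel et al. (2019, Proposition 6) observe that a set with non-convex closure has bad minima for *some* convex function. That function need not be a quadratic loss on a dataset, as linear networks show. Christof (2020, Theorem 17) proves that sufficiently expressive conic models which cannot fit all labels have either infinitely many best approximations for some labels, or spurious minima or basins. Determinantal varieties satisfy the first alternative, so this leaves open which models avoid the second.

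Our methods borrow from the study of sets that meet every ball in a connected set, in particular Kuiper's technique of passing to sets of minimizers (Banchoff, 1970; Cecil & Ryan, 1985). The positive result for our exceptional family extends the absence of bad minima under one regular complex quadratic constraint (Wang et al., 2021, Theorem 4.2).

*Table 1: Functional spaces without bad minima on any dataset, in the setting of Corollary 13.*

| outputs | convex | non-convex |
|---|---|---|
| $m=1$ | vector space | none |
| $m=2$ | vector space | determinantal, or one symplectic quadric |
| $m\ge3$ | vector space | determinantal |

**Main contributions.**

- We show that convexity is the only mechanism available to scalar-valued models (Theorem 5).
- We classify the closed functional spaces with a linear output layer that have no bad minima on any dataset (Theorem 6). Their algebraic structure is a conclusion of the theorem.
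- We find a non-determinantal family with this property, and prove that it exists only for two outputs.
- We show that every space outside the list also has bad valleys for the cross-entropy and similar losses (Corollary 14).

**Notation.** Throughout, $X$ is a finite set of inputs. A function $X\to\mathbb R^m$ is a matrix $F\in\mathbb R^{m\times X}$, with columns $F(x)$ and rows in $\mathbb R^X$. For a subspace $V\subset\mathbb R^X$, we write $V^m$ for the matrices with rows in $V$. Functions on a subset of $X$ are extended by zero. The empty set counts as connected.

## 2 Preliminaries

### 2.1 Benign sets and bad valleys

A *quadratic loss* is a function
$$\ell(F)=\|F-Y\|_w^2+\text{const},\qquad \|F\|_w^2=\sum_{x\in X}w_x\|F(x)\|^2,$$
with labels $Y\in\mathbb R^{m\times X}$ and weights $w_x>0$. Equivalently, it is $\|F\|_w^2$ plus an affine function.

**Definition 1.** A nonempty closed set $\mathcal M\subset\mathbb R^{m\times X}$ is *benign* if, for every quadratic loss $\ell$, all local minima of $\ell|_{\mathcal M}$ are global. A *bad valley* of a function $\ell$ on $\mathcal M$ is a bounded open set $\Omega$ such that
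$$\inf_{\mathcal M}\ell<\inf_{\mathcal M\cap\Omega}\ell<\inf_{\mathcal M\cap\partial\Omega}\ell .$$

Local minima are meant in the topological sense, so they may be singular points.

**Lemma 2.** *The following are equivalent: (a) $\mathcal M$ is benign; (b) no quadratic loss has a bad valley on $\mathcal M$; (c) all sublevel sets $\{F\in\mathcal M\mid\ell(F)\le c\}$ of quadratic losses are connected.*

*Proof.* Minimizing over the closure of a bad valley gives a non-global local minimum, so (a) implies (b).

Suppose a sublevel set is a disjoint union of nonempty compact sets $K_1,K_2$, with a global minimizer $F_2\in K_2$. For small $\epsilon>0$, a small neighborhood of $K_1$ is a bad valley of $\ell+\epsilon\|\cdot-F_2\|_w^2$. So (b) implies (c).

Finally, a non-global local minimum $F_1$ becomes strict, and stays non-global, after adding $\epsilon\|\cdot-F_1\|_w^2$. It is then an isolated point of a sublevel set that has other points. So (c) implies (a). ∎

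Let $\Phi(\theta,x)$ be a network, continuous in its parameters $\theta\in\mathbb R^{d_\theta}$. We write $\mathcal M_X$ for the closure of $\{\Phi(\theta,\cdot)|_X\}$. A bad valley on $\mathcal M_X$ gives an open set of parameters from which no path of non-increasing loss approaches the optimal value. No continuous reparameterization can remove this obstruction.

Bad valleys persist under small changes of $w$ and $Y$, and rational weights amount to repeating samples. Hence ordinary datasets, with repeated inputs allowed, suffice to detect them.

We will often use the following form of Kuiper's technique.

**Lemma 3.** *Let $g$ and $h\ge0$ be continuous on $\mathcal M$. If the sublevel sets of $g+th$ are compact and connected for all large $t$, then the sublevel sets of $g$ on $\{h=0\}$ are connected.*

*Proof.* The set $\{h=0,\ g\le c\}$ is the decreasing intersection of the compact connected sets $\{g+th\le c\}$. ∎

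### 2.2 Determinantal models and area models

A *model* is a nonempty closed set $\mathcal M\subset\mathbb R^{m\times X}$ with $G\mathcal M\subset\mathcal M$ for all $G\in\mathbb R^{m\times m}$. Membership in a model depends only on the row space. If the last layer of a network is an arbitrary linear or affine map, then $\mathcal M_X$ is a model.

**Definition 4.** For subspaces $U\subset V\subset\mathbb R^X$ and $r\ge1$, the *determinantal model* is
$$\mathcal D_m(V,U,r)=\{F\in V^m\mid \operatorname{rk}(F\bmod U)\le r\}.$$
It is *non-filling* if $r<\min(m,\dim V/U)$; otherwise it equals $V^m$.

For $m=2$, take a partition $X=X_1\sqcup\dots\sqcup X_k$, subspaces $V_i\subset\mathbb R^{X_i}$, nonzero alternating bilinear forms $\eta_i$ on $V_i$, and a subspace $\Lambda\subset\mathbb R^k$. The associated *area model* is
$$\{(a;b)\mid a_i,b_i\in V_i,\ \ (\eta_1(a_1,b_1),\dots,\eta_k(a_k,b_k))\in\Lambda\},$$
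where $a_i,b_i$ are the restrictions of the two rows to $X_i$.

A model is *standard* if it is a product, over a partition of $X$, of determinantal models and, when $m=2$, area models.

The determinantal model is the functional space of (1), where $q$ is a basis of $U$, $p$ completes it to a basis of $V$, and $r$ is the hidden width.

## 3 Main results

### 3.1 Scalar outputs

Our first result needs no assumption on the last layer.

**Theorem 5.** *A nonempty closed set $\mathcal M\subset\mathbb R^X$ is benign if and only if it is convex.*

*Proof.* Convex sets are benign. If $\mathcal M$ is not convex, the Bunt–Motzkin theorem (Motzkin, 1935) gives a point $y$ with two distinct nearest points $f_1,f_2\in\mathcal M$. Choose $x$ with $f_1(x)\ne f_2(x)$, and let $c$ be the average of these values. Put
$$h(f)=\|f-y\|^2-\|f_1-y\|^2,\qquad g(f)=-(f(x)-c)^2 .$$
For $t>1$, the function $g+th$ is a quadratic loss. The set $\{h=0,\ g\le g(f_1)\}$ contains $f_1$ and $f_2$, but it misses the hyperplane $f(x)=c$ between them. By Lemmas 2 and 3, $\mathcal M$ is not benign. ∎

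### 3.2 The classification

**Theorem 6.** *A model is benign if and only if it is standard.*

We prove this by adding one output at a time. Let $\mathcal M^{(k)}$ be the set of matrices formed by the first $k$ rows of elements of $\mathcal M$. If $\mathcal M$ is a benign model, then so is $\mathcal M^{(k)}$ (Lemma 15). The next four statements are proved in the appendix.

**Proposition 7.** *Standard models are benign.*

The main step describes the first nonlinear constraints that can appear.

**Proposition 8.** *If $\mathcal M$ is a benign model with $m\ge2$ and $\mathcal M^{(m-1)}=V^{m-1}$ for a subspace $V$, then $\mathcal M$ is standard.*

Once a rank constraint has appeared, it cannot interact with later constraints.

**Proposition 9.** *If $\mathcal M$ is a benign model and $\mathcal M^{(m-1)}$ has a non-filling determinantal factor, then so does $\mathcal M$.*

The exceptional family does not survive a third output.

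**Proposition 10.** *If $\mathcal M$ is a benign model with $m=3$ and $\mathcal M^{(2)}$ is standard, then $\mathcal M^{(2)}$ is a product of determinantal models.*

*Proof of Theorem 6.* One direction is Proposition 7. For the other, we use induction on $m+|X|$. If $m=1$, then $\mathcal M$ is convex by Theorem 5 and closed under all scalar multiples, so it is a vector space.

If $m\ge2$, then $\mathcal M^{(m-1)}$ is standard by induction. If it is a vector space, Proposition 8 applies. Otherwise $m\ge3$, and $\mathcal M^{(m-1)}$ has a non-filling determinantal factor; for $m=3$ this uses Proposition 10. By Proposition 9, $\mathcal M$ is the product of a determinantal model and a model on fewer inputs. The latter is benign, hence standard. ∎

**Example 11.** The pairs of linear functions $a,b$ on $\mathbb R^4$ with
$$a_1b_2-a_2b_1+a_3b_4-a_4b_3=0$$
form a non-convex space with no bad minima for any dataset. It is a quadric of rank $8$, whereas a determinantal hypersurface with two outputs is a quadric of rank $4$. If we take three outputs and impose this equation on each pair, bad minima appear, by Proposition 10.

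### 3.3 Application to networks

Let $\Phi$ be a network with a linear or affine last layer on an arbitrary input space. Let $V$ be the linear span of all its output coordinates, as functions of the input. We call $\Phi$ *tame* if each map $\theta\mapsto\Phi(\theta,x)$ is definable in a fixed o-minimal structure (van den Dries, 1998). This includes networks built from polynomials, ReLU, sigmoid, tanh and softmax.

**Corollary 12.** *If $\Phi$ is tame and $\dim V>d_\theta$, then it has a bad valley on some dataset with $d_\theta+1$ distinct inputs.*

It remains to consider finite-dimensional $V$. We call $V$ *indecomposable* if it is not the sum of two nonzero subspaces supported on disjoint sets of inputs. On a connected open domain, this holds if the functions are analytic. It also holds if they are continuous and the last layer has a bias, since a decomposition would then put a non-constant indicator function in $V$.

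**Corollary 13.** *Let $V$ be finite-dimensional and indecomposable. Then $\mathcal M_X$ is benign for every finite $X$ if and only if the closure of the functional space in $V^m$ is one of the following:*

1. *the whole space $V^m$;*
2. *the set $\{F\mid\operatorname{rk}(F\bmod U)\le r\}$, for some $U\subset V$ and $r\ge1$;*
3. *for $m=2$, the quadric $\{(a;b)\mid\eta(a,b)=0\}$ of an alternating form $\eta$ on $V$.*

### 3.4 Using different losses

Changing the loss does not enlarge the list. Consider a per-sample loss $\psi(z)-\langle y,z\rangle$, where $\psi:\mathbb R^m\to\mathbb R$ is $C^2$ with positive definite Hessian at $0$. Assume that $\nabla\psi(0)$ is interior to the convex hull of the allowed labels. Examples are the logistic loss, the Poisson loss, and the cross-entropy written in terms of logit differences.

**Corollary 14.** *For any such loss, a model that is not standard has a bad valley on some finite dataset with inputs in $X$.*

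## 4 Conclusions

The two mechanisms found in linear networks, together with one exception for two outputs, account for all benign functional spaces with a linear last layer. Any landscape guarantee for another such network must restrict the data, as do recent results for realizable targets (Furman et al., 2026).

Our classification concerns function space. A poor parameterization of a standard model may still introduce bad minima. We also do not estimate how often bad valleys occur for random data. Finally, for $m\ge2$ some assumption on the last layer is needed: the constant functions with values in a round sphere form a benign set. Classifying all benign sets remains open.

## References

T. W. Anderson. Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* 22, 1951.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks* 2, 1989.

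T. Banchoff. The spherical two-piece property and tight surfaces in spheres. *J. Differential Geom.* 4, 1970.

T. Cecil and P. Ryan. *Tight and Taut Immersions of Manifolds*. Pitman, 1985.

C. Christof. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. arXiv:2011.03293, 2020.

C. Christof and J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. arXiv:2202.12262, 2022.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

M. Eastwood and P. Michor. Some remarks on the Plücker relations. arXiv:math/9905090, 1999.

Z. Furman, S. Wäldchen, Y. Bei, and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.

K. Kawaguchi. Deep learning without poor local minima. arXiv:1605.07110, 2016.

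J. Kileel, M. Trager, and J. Bruna. On the expressive power of deep polynomial neural networks. arXiv:1905.12207, 2019.

K. Kohn, T. Merkh, G. Montúfar, and M. Trager. Geometry of linear convolutional networks. arXiv:2108.01538, 2021.

T. Laurent and J. von Brecht. Deep linear neural networks with arbitrary loss: All local minima are global. arXiv:1712.01473, 2017.

T. Motzkin. Sur quelques propriétés caractéristiques des ensembles convexes. *Atti Accad. Naz. Lincei Rend.* 21, 1935.

E. Shult. Geometric hyperplanes of embeddable Grassmannians. *J. Algebra* 145, 1992.

M. Trager, K. Kohn, and J. Bruna. Pure and spurious critical points: a geometric study of linear networks. *ICLR*, 2020. arXiv:1910.01671.

L. Venturi, A. Bandeira, and J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384, 2018.

J. Wang, M. Song, and Y. Xia. On local minimizers of generalized trust-region subproblem. arXiv:2108.13729, 2021.

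C. Yun, S. Sra, and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. arXiv:1802.03487, 2018.

## A Appendix

### A.1 Operations on benign models

For $S\subset X$, let $\mathcal M|_S$ be the closure of $\{F|_S\mid F\in\mathcal M\}$. For $E\in\mathcal M^{(m-1)}$, the *fiber* over $E$ is
$$V_E=\{b\in\mathbb R^X\mid (E;b)\in\mathcal M\}.$$
It contains the row space of $E$ and depends only on that row space.

**Lemma 15.** *Let $\mathcal M$ be a benign model.*

*(a) For $A$ positive definite and $w_x>0$, every function $\sum_xw_xF(x)^TAF(x)+\text{affine}$ has connected sublevel sets on $\mathcal M$, so its strict local minima are global. The same holds on any slice of $\mathcal M$ obtained by prescribing some columns.*

*(b) For $E\in\mathcal M^{(k)}$, the set $\{F'\mid(E;F')\in\mathcal M\}$ is a benign model. In particular, every $\mathcal M^{(k)}$ is a benign model and every fiber is a vector space.*

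*(c) $\mathcal M|_S$ is a benign model, and $(\mathcal M|_S)^{(k)}=\mathcal M^{(k)}|_S$.*

*(d) If two points of $\mathcal M$ differ by a matrix of rank one, the line through them lies in $\mathcal M$. If $\mathcal M$ has an interior point, then $\mathcal M=\mathbb R^{m\times X}$.*

By (a), we may give the entry $(i,x)$ any positive weight of the product form $\rho_iw_x$.

*Proof.* (a) Substitute $F\mapsto A^{1/2}F$. For slices, apply Lemma 3 with $h$ the squared $A$-distance of the chosen columns from their prescribed values.

(b) Apply (a) and Lemma 3, with $h$ the squared $w$-distance of the first $k$ rows from $E$. The particular cases follow by taking $E=0$ and by Theorem 5.

(c) Suppose $\Omega$ is a bad valley of $\ell$ on $\mathcal M|_S$. There are $F_1,F_2\in\mathcal M$ with restrictions inside and outside $\Omega$, and with losses below some $c<\inf_{\mathcal M|_S\cap\partial\Omega}\ell$. For small $\epsilon$, the set $\{\ell(F|_S)+\epsilon\|F|_{X\setminus S}\|^2\le c\}$ contains both points and misses the preimage of $\partial\Omega$, a contradiction. The identity holds because both sides are closed and have the restrictions of $\mathcal M^{(k)}$ as a dense subset.

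(d) After multiplying by an invertible $G$, the two points differ in one row, and (b) applies. Starting from an interior point, we can then make each row arbitrary in turn. ∎

### A.2 Proof of Proposition 7

On a product, the loss is a sum of independent terms, so it suffices to treat one factor.

For a determinantal model, decompose $V$ orthogonally into $U$ and its complement. The problem splits into a convex one and Euclidean approximation by matrices of rank at most $r$. For the latter, local minima of rank $r$ are global by the Eckart–Young theorem (see Trager et al., 2020, Appendix A.7). At a local minimum of lower rank, the residual is orthogonal to all rank-one matrices, so it vanishes.

For an area model, write $z_i=(a_i;b_i)$ and view $\eta_i$ as a quadratic form on $V_i^2$. Up to a constant, the loss is $\sum_i\|z_i-y_i\|_w^2$ with $y_i\in V_i^2$. Let $z$ be a local minimum. Each $z_i$ then minimizes its own term locally on its level set of $\eta_i$. We claim that there is a positively homogeneous $g_i:\mathbb R\to\mathbb R$ with two properties:

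1. Every change of $z_i$ that changes $\eta_i$ by $\tau$ increases the loss by at least $g_i(\tau)$.
2. As $\tau\to0$, there are such changes that tend to zero and increase the loss by $g_i(\tau)+o(\tau)$.

Suppose $d\eta_i(z_i)\ne0$. For some $\lambda$, the function $\|\cdot-y_i\|_w^2-\lambda\eta_i$ is stationary at $z_i$, and its Hessian is nonnegative on a hyperplane. This Hessian is invariant under rotations of the two outputs, and every vector can be rotated into the hyperplane. So the function is convex, and $g_i(\tau)=\lambda\tau$ works.

Suppose $d\eta_i(z_i)=0$. Then $\eta_i(z_i+u)=\eta_i(u)$ for all $u$. The directions $(a;0)$ and $(0;b)$ are feasible and span $V_i^2$, so $z_i=y_i$. We take $g_i(\tau)=\min\{\|u\|_w^2\mid\eta_i(u)=\tau\}$.

Local minimality and property 2 give $\sum_ig_i(\tau_i)\ge0$ for all $\tau\in\Lambda$. By property 1, $z$ is a global minimum. ∎

### A.3 Proof of Proposition 8

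We first assume $V=\mathbb R^X$, and remove this assumption at the end. A *form* is an alternating $m$-linear function of the rows. We identify $\omega(E,\cdot)$ with a vector of $\mathbb R^X$ by the standard pairing. The plan is to show that $\mathcal M$ is cut out by forms, and then to determine which systems of forms occur.

**Lemma 16.** *Let $\mathcal N\ne\mathbb R^{m\times C}$ be a benign model with $\mathcal N^{(m-1)}=\mathbb R^{(m-1)\times C}$, and let $\omega\ne0$ be a form. If the fiber of $\mathcal N$ contains $\ker\omega(E,\cdot)$ for all $E$ in a nonempty open set, then $\mathcal N=\{\omega=0\}$.*

*Proof.* We first show $\{\omega=0\}\subset\mathcal N$. Fix $m-2$ rows. Write $\eta$ for the resulting bilinear form, $\perp$ for $\eta$-orthogonality, and $V_a$ for the fiber when the remaining row of $E$ is $a$. Then $b\in V_a$ if and only if $a\in V_b$. We claim that if $a^\perp\subset V_a$ for all $a$ in a nonempty open set $O$, then this holds for all $a$.

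If $b\perp a_0$ for some $a_0\in O$, then $V_b$ contains $O\cap b^\perp$, which spans $b^\perp$. So for every $a$, the space $V_a$ contains $a$ and all the spaces $a^\perp\cap a_0^\perp$ with $a_0\in O$. If the latter do not span $a^\perp$, they all equal one hyperplane $Z$ of $a^\perp$. Then $\eta\ne0$ and $Z\subset\ker\eta$. Since $\ker\eta$ has codimension at least two, we get $a\notin\ker\eta$ and $a^\perp=Z+\mathbb Ra$. This proves the claim. Applying it to each row of $E$ in turn gives the inclusion.

Now suppose $F\in\mathcal N$ and $\omega(F)\ne0$. The fiber in any row contains a hyperplane and a vector outside it, so it is the whole space. Changing the rows one at a time shows that $\mathcal N$ contains a neighborhood of $F$. This contradicts Lemma 15(d). ∎

Since $\mathcal M$ is closed, $\dim V_E$ is upper semicontinuous. It is therefore locally constant on a dense open set, on which $V_E$ is continuous and each $\dim(V_E|_S)$ is lower semicontinuous. So a dense open set is covered by open boxes on which all these dimensions are constant. Fix such a box $O$.

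Let $K_E\subset\mathbb R^X$ be the annihilator of $V_E$. A *circuit* is a minimal support of a nonzero vector in $K_E$. The circuits are the same for all $E\in O$. Each circuit $C$ is the support of a vector $n_C(E)\in K_E$, unique and continuous up to scale, and
$$V_E|_C=\{b\in\mathbb R^C\mid n_C(E)\cdot b=0\}.$$
We have $|C|\ge2$, because the rows of $E$ lie in $V_E$ and vary in an open set.

**Lemma 17.** *On $O$, the line spanned by $n_C(E)$ depends only on $E|_C$.*

*Proof.* Fix $j\notin C$, distinct $i,l\in C$, and a row $a$ of $E$, say the last. Let $E(s)\in O$ vary only in the entry $a(j)=s$. Put $h(s)=-n_C(l)/n_C(i)$, evaluated at $E(s)$. There is $b_s\in V_{E(s)}$ with $b_s(l)=1$, $b_s(i)=h(s)$, and zeros elsewhere on $C$.

Suppose $h$ is not affine. Then there are $s_1<s_2<s_3$ and an affine function on the plane that is negative at $(s_k,h(s_k))$ for $k=1,3$ and positive for $k=2$. Adding $\epsilon(s^2+y^2)$ for a small $\epsilon>0$ gives a function $q(s,y)$ with the same signs. For large $t$, choose row and column weights
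$$\rho=(t^3,\dots,t^3,1,t^{-2}),\qquad w_j=\epsilon,\quad w_i=\epsilon t^2,\quad w_x=t^3\ \ (x\in C\setminus\{i\}),\quad w_x=t\ \ \text{otherwise}.$$
The entries $a(j)$ and $b(i)$ of $(E;b)$ have weight $\epsilon$. The other entries of $E$ and of $b|_C$ have weights tending to infinity. The entries of $b$ outside $C$ have weights tending to zero.

Let $\ell_t$ be $q(a(j),b(i))$ plus the weighted squared distance of all other entries from those of $(E(s_2);b_{s_2})$. For large $t$, it is negative at $(E(s_k);b_{s_k})$ for $k=1,3$. By Lemma 15(a), there is then a point $(E_t;b^t)\in\mathcal M$ with $a(j)=s_2$ and $\ell_t\le0$.

Since $q$ is bounded below, $E_t\to E(s_2)$, and $b^t\to b_{s_2}$ on $C\setminus\{i\}$. The equation $n_C(E_t)\cdot b^t=0$ gives $b^t(i)\to h(s_2)$. Hence $\ell_t\ge q(s_2,b^t(i))>0$ for large $t$, a contradiction.

So $h$ is affine. Exchanging $i$ and $l$ shows that $1/h$ is affine as well. Thus $h$ is constant. ∎

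The next step is a local analogue of Shult's description of the hyperplanes of a Grassmannian (Shult, 1992).

**Lemma 18.** *For every circuit $C$, we have $\mathcal M|_C=\{\omega_C=0\}$ for a form $\omega_C$ that involves exactly the inputs in $C$.*

*Proof.* Put $\mathcal N=\mathcal M|_C$ and $n=n_C$, and let $O_C$ be the projection of $O$. By Lemma 17, the part of $\mathcal M$ over $O$ projects onto
$$\Sigma=\{(E;b)\in O_C\times\mathbb R^C\mid n(E)\cdot b=0\}.$$

*The model $\mathcal N$ is not the whole space.* A point $Y\notin\Sigma$ close enough to a given point of $\Sigma$ has a nearest point $Z\in\Sigma$. Moving $Y$ toward $Z$ makes this nearest point unique. Lift $Z$ to $F_0\in\mathcal M$ over $O$. For every $\epsilon>0$, the point $F_0$ is a strict local minimum on $\mathcal M$ of
$$\|F|_C-Y\|^2+\epsilon\|(F-F_0)|_{X\setminus C}\|^2 ,$$
so it is a global one. Letting $\epsilon\to0$ gives $Y\notin\mathcal N$.

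By Lemma 15(d), the closed set of $E$ over which $\mathcal N$ has fiber $\mathbb R^C$ has no interior. After shrinking $O_C$, we may therefore assume that $\mathcal N$ equals $\Sigma$ over $O_C$.

*The equation is rational.* If all columns except the $i$-th are fixed, the admissible $i$-th columns form an affine space, by Lemma 15(d). Hence each $n(l)/n(i)$ is affine in the $i$-th column of $E$. Every ratio $n(l)/n(k)$ is therefore fractional linear, possibly constant, in each entry of $E$.

A continuous function with this property is rational on a smaller box, by induction on the number of variables. Indeed, if it depends on the first variable, then after shrinking the range of the others it is injective in that variable. Invariance of the cross-ratio then expresses it rationally through that variable and three of its restrictions.

*The equation is a form.* On a smaller box, we can now take $n$ to be a nonvanishing polynomial vector with coprime entries. Then $\omega(E;b)=n(E)\cdot b$ is irreducible, and $\mathcal N$ agrees locally with a smooth piece of $\{\omega=0\}$.

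For $G$ near the identity, the polynomial $\omega(GF)$ vanishes on an open part of this piece. So it is divisible by $\omega$, and comparing degrees gives $\omega(GF)=\chi(G)\omega(F)$. This identity extends to all $G$, and the polynomial character $\chi$ is a power of the determinant. Since $\omega$ is linear in $b$, we have $\chi=\det$. Thus $\omega$ is a form. It involves all of $C$ because $n$ has support $C$, and Lemma 16 completes the proof. ∎

A form is *decomposable* if it is a wedge product of linear forms.

**Lemma 19.** *If $m\ge3$ and $\{\omega=0\}$ is benign, then $\omega$ is decomposable.*

*Proof.* A form is decomposable if all its contractions with $m-3$ vectors are (Eastwood & Michor, 1999, Theorem 1(3)). By Lemma 15(b), we may assume $m=3$ and $\omega\neq0$.

Choose three inputs on which $\omega$ has a nonzero coefficient, and scale it to be $1$. We can write $\omega=p_1\wedge p_2\wedge p_3+\omega'$, where $p_i$ is the $i$-th chosen coordinate plus a combination of unchosen ones, and every term of $\omega'$ contains at least two unchosen coordinates.

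Suppose $\omega'\ne0$. After fixing the unchosen columns suitably and translating the other three, we obtain a hypersurface
$$\det Z+\langle L,Z\rangle+\gamma=0,\qquad Z\in\mathbb R^{3\times3},\quad (L,\gamma)\ne(0,0).$$
It has the property in Lemma 15(a). That property is preserved by translations, invertible row operations and column permutations.

*Case $L=0$.* We may assume that the equation is $\det Z=1$. For $Z=I+H$, it gives $2\operatorname{tr}H=\operatorname{tr}H^2+O(\|H\|^3)$. Hence, for $1<\tau<2$,
$$\|Z-\tau I\|^2-\|I-\tau I\|^2\ge(2-\tau)\|H\|^2+O(\|H\|^3).$$
So $I$ is a strict local minimum, and therefore a global one. Letting $\tau\to2$ gives $\|Z-2I\|^2\ge3$ whenever $\det Z=1$. But $Z=\operatorname{diag}(3/2,3/2,4/9)$ gives $1/2+196/81<3$.

*Case $L\ne0$.* We may assume $L_{11}\ne0$. Translate the entry $Z_{11}$ by $\sigma=-\gamma/L_{11}$. In the new variable $H$, with lower right $2\times2$ block $H'$, the equation is
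$$\langle L,H\rangle=-\sigma\det H'-\det H .$$
Take $\kappa>|\sigma|$ and $\rho=w=(\epsilon,1,1)$. By this equation, $\kappa\sum\rho_iw_jH_{ij}^2+\langle L,H\rangle$ has a strict local minimum at $0$. It is global for every $\epsilon>0$, so $\kappa\|H'\|^2+\langle L,H\rangle\ge0$ on the whole hypersurface. Now fix $\delta\ne0$ with $\delta^2+L_{11}\ne0$, and consider
$$H=\begin{pmatrix}u&s&0\\ \pm s&\delta&0\\0&0&\delta\end{pmatrix}.$$
The equation becomes $(\delta^2+L_{11})u=\pm\delta s^2+O(s)$ as $s\to\infty$. For one choice of sign, $\langle L,H\rangle\to-\infty$ while $H'$ stays fixed. This is a contradiction. ∎

**Lemma 20.** *Proposition 8 holds when $V=\mathbb R^X$.*

*Proof.* Shrink $O$ so that all $\omega_C(E,\cdot)$ are nonzero on it, and take $n_C=\omega_C(E,\cdot)$. Choose $B\subset X$ such that $V_E\to\mathbb R^B$ is an isomorphism. For each $j\notin B$ there is a unique circuit $C_j\subset B\cup\{j\}$, and it contains $j$. Write $\omega_j$ and $n_j$ for its form and vector. The $n_j(E)$ are a basis of $K_E$.

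Call two of these circuits *adjacent* if they meet. Different connected components of this graph involve disjoint sets of inputs.

Let $C_1,C_2$ be adjacent and let $l\in C_1\cap C_2$. The vectors of $K_E$ supported in $C_1\cup C_2$ form the plane spanned by $n_1,n_2$. Those that vanish at $l$ form a line, whose support is a third circuit $C_3$. Thus, identically in $E$,
$$n_2(l)\,n_1-n_1(l)\,n_2\ \text{ and }\ n_3\ \text{ are linearly dependent.} \tag{2}$$

*Step 1: components whose forms are all decomposable.* Let $\omega_j$ span $\bigwedge^mP_j$, where $\dim P_j=m$. Then $n_j(E)\ne0$ exactly when $E$ has rank $m-1$ on $P_j$, and in that case $n_j(E)$ spans $P_j\cap\ker E$.

We show that $\dim(P_1+P_2)=m+1$ for adjacent circuits. For $m=2$, this is proved in Step 2. For $m\ge3$, the form $\omega_3$ is also decomposable, and $P_1,P_2,P_3$ are distinct because their supports are.

Take $p_1\in P_1\setminus P_2$ and $p_2\in P_2\setminus P_1$. A generic $E$ annihilating both has rank $m-1$ on $P_1$ and on $P_2$. So $n_1(E),n_2(E)$ are nonzero multiples of $p_1,p_2$. By (2), the vectors $n_1,n_2$ are dependent modulo $P_3$ on $O$, and hence for all $E$. So $p_1,p_2$ are dependent modulo $P_3$. It follows that $P_1$ and $P_2$ have the same one-dimensional image modulo $P_3$, which gives the claim.

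For $E\in O$, the equation $n_j\cdot b=0$ says that $b$ agrees on $P_j$ with a unique combination of the rows of $E$. For adjacent circuits, $n_1,n_2$ span $(P_1+P_2)\cap\ker E$, so the two combinations coincide. Over $O$, the equations of the component are therefore equivalent to
$$\operatorname{rk}(F|_P)\le m-1,\qquad P=\textstyle\sum_jP_j. \tag{3}$$
This is a determinantal constraint, with $U$ the annihilator of $P$.

*Step 2: the case $m=2$.* Here $E$ is a single row $a$, and $\alpha=n_1(l)$, $\beta=n_2(l)$ are nonzero linear forms in $a$. The entries of $n_3$ are coprime, since a nonzero alternating form has rank at least two. So (2) gives $\beta n_1-\alpha n_2=\gamma n_3$ for a linear form $\gamma$. Hence
$$T(u,a,b)=\beta(u)\,\omega_1(a,b)-\alpha(u)\,\omega_2(a,b)-\gamma(u)\,\omega_3(a,b)$$
is alternating.

If $T\ne0$, it is a multiple of $\alpha\wedge\beta\wedge\gamma$. Then $\omega_1$ and $\omega_2$ are multiples of $\alpha\wedge\gamma$ and $\beta\wedge\gamma$. They are decomposable, with $\dim(P_1+P_2)=3$. If $T=0$, the independence of $\omega_1,\omega_2$ forces $\alpha$ and $\beta$ to be proportional.

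Suppose $T=0$ for every $l\in C_1\cap C_2$. View the forms as skew matrices. Then corresponding rows of $\omega_1$ and $\omega_2$ are linearly dependent. Group the inputs in $C_1\cup C_2$ by the ratio of these rows. By skew symmetry, both matrices are block diagonal for this grouping. Each has at least two nonzero blocks, since $C_1$ and $C_2$ have both private and common elements. So neither form is decomposable.

Consequently, either a component is covered by Step 1, or none of its forms is decomposable and $T=0$ for all its adjacent pairs. In the second case, for each input $x$ of the component, the $x$-th rows of the $\omega_j$ are $c_j(x)\xi_x$, for a nonzero row $\xi_x$ and a nonzero vector $c(x)$. If $(\omega_j(x,y))_j\neq0$, this vector is a multiple of both $c(x)$ and $c(y)$. Grouping inputs by the line through $c(x)$ gives
$$\omega_j=\textstyle\sum_ic_{ij}\,\eta_i . \tag{4}$$
Here the $\eta_i\neq0$ have disjoint supports, and the vectors $(c_{ij})_j$ are nonzero and pairwise non-proportional. The equations $\omega_j=0$ thus define an area model.

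*Step 3: from $O$ to the whole model.* By Lemma 19 and the first two steps, there is a standard model $\mathcal M_O$ with the same fibers as $\mathcal M$ over $O$.

We first show $\mathcal M\subset\mathcal M_O$. The forms (4) vanish on $\mathcal M$ by Lemma 18. For (3), take a reduced echelon basis of $P$, and let $P'$ be spanned by $m$ of its vectors. Then $P'$ consists of the vectors in $P$ that vanish at certain inputs. For generic $E\in O$, the line $P'\cap\ker E$ therefore consists of all vectors in $K_E$ supported on a certain set. So its support is a circuit $C$. Then $\omega_C(E,\cdot)\in P'$ on an open set, hence identically, and $\omega_C$ spans $\bigwedge^mP'$. These forms vanish on $\mathcal M$ and span $\bigwedge^mP$. So (3) holds on $\mathcal M$.

Now compare two boxes $O,O'$ of the kind used above. Over $O'$, the fibers of $\mathcal M_{O'}$ are those of $\mathcal M$, so they lie in the fibers of $\mathcal M_O$. By symmetry, the two standard models have the same generic fiber dimension. Since such boxes have dense union, $\mathcal M$ and $\mathcal M_O$ have equal fibers over a dense set of $E$.

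Consider the open set where $E$ has rank $m-1$ on every $P$ and all $\eta_i(E,\cdot)$ are nonzero. Over this set, $\mathcal M_O$ is a vector bundle, and the bundle lies in $\mathcal M$ because $\mathcal M$ is closed.

This bundle is dense in $\mathcal M_O$. Indeed, we can perturb any $F\in\mathcal M_O$ to have rank $m-1$ on every $P$. If both rows lie in $\ker\eta_i$, we move one of them out, which keeps $\eta_i=0$. Multiplying by a generic $G$ near the identity then puts $F$ in the bundle. Hence $\mathcal M=\mathcal M_O$. ∎

*Proof of Proposition 8.* Let $e_x\in V^*$ be evaluation at $x$. Call $B\subset X$ a *basis* if the $e_x$ with $x\in B$ are a basis of $V^*$. Restriction identifies $\mathcal M$ with $\mathcal M|_B$, to which Lemma 20 applies. We obtain subspaces $Q_1,\dots,Q_k\subset V^*$ with disjoint supports in the basis $B$. They are the spaces $P$ in (3) and the spaces $\{\eta_i(a,\cdot)\mid a\in V\}$ in (4).

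*The $Q_i$ do not depend on $B$.* Choose a dual decomposition $V=U\oplus W_1\oplus\dots\oplus W_k$, where $U$ is the annihilator of $\sum Q_i$. Let $\mathcal I$ be the space of forms on $V$ that vanish on $\mathcal M$.

A matrix whose rows each lie in one of these summands belongs to $\mathcal M$, except possibly when all rows lie in the same $W_i$. So every $\omega\in\mathcal I$ is a sum of forms $\omega^i\in\bigwedge^mQ_i$. On an area block, $\omega^i$ vanishes wherever the irreducible indefinite quadratic form $\eta_i$ does, so it is a multiple of $\eta_i$. Thus $\mathcal I$ is spanned by the spaces $\bigwedge^mP$ and the forms (4).

For $a\in V$, let $\mathcal I_a=\{\omega\in\mathcal I\mid\omega(a,\cdot)=0\}$. It is the intersection of the $\mathcal I_{a_i}$, where $a_i\in W_i$ are the components of $a$. For $a_i\ne0$, the subspace $\mathcal I_{a_i}$ is proper, and its dimension depends only on $i$. For nonzero $a_i,a_j$ with $i\ne j$, neither of $\mathcal I_{a_i},\mathcal I_{a_j}$ contains the other. For two area blocks, this is the non-proportionality in (4).

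It follows that $U=\{a\mid\mathcal I_a=\mathcal I\}$. Also, $a\notin U$ lies in some $U+W_i$ exactly when $\mathcal I_a$ is maximal among the proper subspaces of this kind. So $\mathcal M$ determines the spaces $U+W_i$, and hence the $Q_i$.

*The $Q_i$ belong to separate groups of inputs.* Given a basis $B$, join $x\notin B$ to $l\in B$ if $e_l$ occurs in the expansion of $e_x$. The space $V$ is the direct sum of its restrictions to the components of this graph. It suffices to show that no component meets the supports of two different $Q_i$.

Otherwise, among all bases choose a shortest path $l_0,x_1,l_1,\dots,x_s,l_s$ between two such supports, say from that of $Q_1$ to that of $Q_2$. The supports are disjoint in every basis, so $s\ge1$. Exchange $l_0$ for $x_1$. This leaves the support of $Q_2$ unchanged. By minimality, it also leaves the expansions of $e_{x_2},\dots,e_{x_s}$ unchanged. The input $l_1$ was not in the support of $Q_1$, and the substitution for $e_{l_0}$ puts it there. So $l_1,\dots,l_s$ is a shorter path, a contradiction. ∎

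### A.4 Proofs of Propositions 9 and 10

Both proofs use a circle of tied minimizers in $\mathcal M^{(m-1)}$. The fibers over such a circle can only vary in a very rigid way.

**Lemma 21.** *Let $\mathcal M$ be a benign model. Suppose the minimizers on $\mathcal M^{(m-1)}$ of a quadratic loss $\ell$ with weights $w$ form a circle $E(\varphi)=E_0+\cos\varphi\,E_1+\sin\varphi\,E_2$. Then the $w$-orthogonal projectors $\Pi_\varphi$ onto $V_{E(\varphi)}$ satisfy $\|\Pi_\varphi-\Pi_{\varphi'}\|\le4|\varphi-\varphi'|$ in operator norm.*

*Proof.* Fix $y\in\mathbb R^X$, and let $\delta(\varphi)$ be its squared $w$-distance from $V_{E(\varphi)}$. For an affine function $\alpha$, apply Lemmas 3 and 15(a) with
$$h=\ell(E)-\min\ell,\qquad g=\alpha(E)+\|b-y\|_w^2 .$$
Projecting to the circle shows that $\{\varphi\mid\delta(\varphi)+\alpha(E(\varphi))\le0\}$ is connected.

Four points in cyclic order on a circle satisfy one affine relation, with coefficients $c_k$ of alternating sign. If $\sum c_k\delta(\varphi_k)\ne0$, we can choose $\alpha$ so that the four values of $\delta+\alpha$ form a nonzero multiple of $(c_k)$. This contradicts connectedness. Hence $\delta$ is an affine function of $(\cos\varphi,\sin\varphi)$.

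This holds for every $y$, so $\Pi_\varphi=R_0+\cos\varphi\,R_1+\sin\varphi\,R_2$. The Fourier coefficients $R_1,R_2$ have norm at most $2$. ∎

*Proof of Proposition 9.* Let the factor be $\mathcal D_{m-1}(V,U,r)$ on $S\subset X$. Then $r\le m-2$ and $r<\dim V/U$. For a row $a$, let $\pi_wa$ be the component of $a|_S$ that is $w$-orthogonal to $U$.

*Step 1: if $\operatorname{rk}(E|_S\bmod U)=r$, then $\pi_wa\in V_E$ for all $w$ and all $a$ in the row space of $E$.*

We may assume that $v=\pi_wa$ is a unit vector. Without changing the row space, choose rows $a_1,\dots,a_{m-1}$ such that:

- $a_r=a$;
- $\pi_wa_1,\dots,\pi_wa_r$ are orthogonal, with norms $2,\dots,2,1$;
- $\pi_wa_i=0$ for $i>r$.

Choose a unit vector $v'\in V$ orthogonal to $U$ and to all $\pi_wa_i$. For $t\ne0$, let $Y$ be $E$ with the row $a_{r+1}$ replaced by $ta_{r+1}+v'$.

The nonzero singular values of $\pi_wY$ are $2,\dots,2,1,1$, and the part of $Y$ outside $S$ can be fitted exactly. By the Eckart–Young theorem, the points of $\mathcal M^{(m-1)}$ nearest to $Y$ form a circle $E(\varphi)$. Its rows $r$ and $r+1$ are
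$$a-v+c\,(cv+sv'),\qquad ta_{r+1}+s\,(cv+sv'),\qquad\text{where } c=\cos\tfrac\varphi2,\ \ s=\sin\tfrac\varphi2 ,$$
and its other rows are those of $E$.

We have $V_{E(0)}=V_E$. For $s\ne0$, the vector $cv+sv'+ta_{r+1}/s$ lies in $V_{E(\varphi)}$. By Lemma 21, its distance from $V_E$ is at most $4|\varphi|$ times its norm. Letting first $t\to0$ and then $\varphi\to0$ gives $v\in V_E$.

*Step 2: varying the weights.* For $x\in S$, define $k_x\in U$ by $\langle k_x,u\rangle_w=u(x)$ for all $u\in U$. These vectors span $U$, and $k_x(y)=k_y(x)$. Differentiating the normal equations $\langle\pi_wa,u\rangle_w=0$ gives
$$\frac{\partial(\pi_wa)}{\partial w_x}=-(\pi_wa)(x)\,k_x . \tag{5}$$

Let $S_0$ be the set of $y\in S$ such that $(\pi_wf)(y)=0$ for all $f\in V$ and all $w$. Since $\pi_w$ is rational in $w$, we can fix $w$ so that $f\mapsto(\pi_wf)(x)$ is nonzero for every $x\in S\setminus S_0$.

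By (5), $k_x(y)=0$ for $x\in S\setminus S_0$ and $y\in S_0$. So $U$ and $V$ split over $S_0$ and $S\setminus S_0$, and they agree on $S_0$. We can thus move $S_0$ to the other factor and assume $S_0=\emptyset$.

For a dense set of $E\in\mathcal M^{(m-1)}$, the rank in Step 1 is $r$ and the first row $a$ satisfies $(\pi_wa)(x)\ne0$ for all $x\in S$. Step 1 and (5) then give $k_x\in V_E$ for all $x$. Hence $U\subset V_E$, and by Step 1 again,
$$U+\operatorname{Row}(E|_S)\subset V_E . \tag{6}$$
Since $\mathcal M$ is closed, (6) holds for every $E\in\mathcal M^{(m-1)}$.

If $\operatorname{rk}(E|_S\bmod U)<r$, we even have $V\subset V_E$. To see this, use row operations to arrange that one row restricts to an element of $U$. Add $\epsilon f$ to this row, where $f\in V$. The new matrix lies in $\mathcal M^{(m-1)}$, and by (6) its fiber contains $f$. Now let $\epsilon\to0$.

*Step 3: the product structure.* We have shown that $V_E$ always contains the vector space
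$$\{f\in V\mid\operatorname{rk}((E|_S;f)\bmod U)\le r\}.$$
Also, every $F\in\mathcal M$ satisfies $F|_S\in\mathcal D_m(V,U,r)$, because any $r+1\le m-1$ of its rows are dependent modulo $U$ on $S$.

So we may change one row of $F\in\mathcal M$ on $S$ in any way that keeps $F|_S$ in $\mathcal D_m(V,U,r)$, and the result stays in $\mathcal M$. Row by row, we can reduce $F|_S$ to zero and then build any other element of $\mathcal D_m(V,U,r)$. This model is therefore a factor of $\mathcal M$. ∎

*Proof of Proposition 10.* Consider an area factor of $\mathcal M^{(2)}$. The annihilator of $\Lambda$ is spanned by its nonzero vectors $c$ of minimal support. Suppose that every corresponding form $\eta=\sum c_i\eta_i$ has rank two. Then each $c$ has a single nonzero entry, and the condition $\eta_i=0$ says that the rank modulo $\ker\eta_i$ is at most one. In this case the factor is a product of determinantal models.

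Otherwise, some such $\eta$ has rank at least four. Restrict $\mathcal M$ to the blocks in the support of $c$. By Lemma 15(c) and the minimality of the support, we may assume
$$\mathcal M^{(2)}=\{(a;b)\in V^2\mid\eta(a,b)=0\}.$$
In a suitable $w$-orthonormal basis $u_1,u_2,\dots$ of $V$, we have
$$\eta(a,b)=\sum_j\lambda_j(a_{2j-1}b_{2j}-a_{2j}b_{2j-1}),\qquad\lambda_1\ge\lambda_2\ge\dots>0 .$$

We can choose $w$ so that $\lambda_1>\lambda_2$. Indeed, the maximizers of $\eta(E)/\|E\|_w^2$, together with zero, form a subspace whose dimension is twice the multiplicity of $\lambda_1$. If this dimension exceeds two, increase a weight $w_x$ at which some maximizer is nonzero. The new maximizers are the old ones that vanish at $x$, and they form a smaller nonzero subspace. Repeat until the dimension is two.

The quadratic form $q(E)=\|E\|_w^2-2\eta(E)/\lambda_1$ is then nonnegative. Its kernel consists of the matrices $(\alpha u_1+\beta u_2;\,-\beta u_1+\alpha u_2)$. Put $E_*=(u_1+u_3;\,0)$. The function $q(E-E_*)+2\eta(E)/\lambda_1$ is a quadratic loss, and its minimizers on $\mathcal M^{(2)}$ form the circle
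$$\big((1+\alpha)u_1+\beta u_2+u_3;\ -\beta u_1+\alpha u_2\big),\qquad\alpha+\alpha^2+\beta^2=0 .$$

At $\alpha=\beta=0$, the fiber is $\ker\eta(u_1+u_3,\cdot)$, which has codimension one in $V$. At $\alpha=\beta=-1/2$, the fiber is annihilated by both $\eta(u_3,\cdot)$ and $\eta(u_1-u_2,\cdot)$, so it has codimension at least two. But by Lemma 21 the projectors onto the fibers are continuous, so they have constant rank. This is a contradiction. ∎

### A.5 Proofs of Corollaries 12, 13 and 14

*Proof of Corollary 12.* Choose $X$ of size $d_\theta+1$ with $V|_X=\mathbb R^X$. Then $\mathcal M_X^{(1)}$ spans $\mathbb R^X$. It is also the closure of a definable image of $\mathbb R^{d_\theta}$, so it has dimension at most $d_\theta$ (van den Dries, 1998, Chapter 4). Hence it is not a vector space, and $\mathcal M_X$ is not benign by Lemma 15(b). ∎

*Proof of Corollary 13.* Choose a basis $B$ of inputs for $V$. Each listed space restricts to a standard model on every finite $X\supset B$. All other finite sets are covered by Lemma 15(c).

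Conversely, consider the graph from the proof of Proposition 8 on the whole input space. Since $V$ is indecomposable, this graph connects all elements of $B$, and a finite set $X\supset B$ suffices to connect them. Then $V\to V|_X$ is an isomorphism and $V|_X$ is indecomposable. By Theorem 6, $\mathcal M_X$ is standard, and only one of its blocks carries a nonzero space of functions. This gives the three cases. ∎

*Proof of Corollary 14.* By Theorem 6, some loss $\|F-Y\|_w^2$ has a bad valley. Let $H=\nabla^2\psi(0)$, and choose $G$ with $G^THG=2I$. For small $\epsilon>0$, the vectors $\bar y_x=\nabla\psi(0)+\epsilon HGY(x)$ are convex combinations of allowed labels. So
$$L_\epsilon(F)=\sum_xw_x\big(\psi(F(x))-\langle\bar y_x,F(x)\rangle\big)$$
is the loss of a finite weighted dataset. As $\epsilon\to0$,
$$\epsilon^{-2}\big(L_\epsilon(\epsilon GF)-L_\epsilon(0)\big)\longrightarrow\|F-Y\|_w^2-\|Y\|_w^2$$
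uniformly on bounded sets. Since $\epsilon G\mathcal M=\mathcal M$, the loss $L_\epsilon$ has a bad valley for small $\epsilon$. The valley persists when the sample weights are replaced by nearby rational ones. ∎
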